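# THE EXTENDED NÜRNBERGER CONDITION AND THE LIMITS OF THE CODERIVATIVE APPROACH IN SEMI-INFINITE OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study what the limiting coderivative can reveal about the pseudo-Lipschitz property of the solution map of a canonically perturbed semi-infinite program with $C^2$ data. Suppose that the compact metric index set has no isolated points, that there are at least two variables, and that some constraint is active. Then, among convex programs, the extended Nürnberger condition is the weakest sufficient condition depending only on the coderivative at the reference point. Whenever it fails, some convex program has the same coderivative and a solution map that is not pseudo-Lipschitz. On such index sets, the Mordukhovich criterion guarantees Hölder continuity of order $1/2$, and of no higher order, for convex programs. For nonconvex programs it guarantees no modulus of continuity. The criterion characterizes the pseudo-Lipschitz property for all $C^2$ convex programs over an index set if and only if the isolated points of that set are dense.

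*2020 Mathematics Subject Classification.* 90C34, 90C31, 49J53.

*Key words and phrases.* Semi-infinite optimization, solution map, coderivative, Nürnberger condition, Lipschitz stability.

## 1. Introduction

Let $T$ be a nonempty compact metric space, let $X=\mathbb R^n$, and let $P=X\times C(T)$. For $p=(c,b)\in P$, consider the program

$$\min\ f(x)+\langle c,x\rangle\quad\text{subject to}\quad x\in G(b):=\{x\in X\mid g_t(x)\le b_t,\ t\in T\},\tag{1.1}$$

and denote its set of global solutions by $S(p)$. The program is called *smooth* if $f$ and all $g_t$ are $C^2$ and $g_t(x)$, $\nabla g_t(x)$, $\nabla^2g_t(x)$ are continuous in $(t,x)$. It is called *convex* if $f$ and all $g_t$ are convex.

Fix $\bar z=(\bar p,\bar x)=(\bar c,\bar b,\bar x)\in\operatorname{gph}S$. For a smooth program put

$$T(b,x):=\{t\mid g_t(x)=b_t\},\quad \bar T:=T(\bar b,\bar x),\quad a_t:=\nabla g_t(\bar x),\quad \bar u:=-\nabla f(\bar x)-\bar c.$$

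The *extended Nürnberger condition* (ENC) of [3] consists of

$$0\notin\operatorname{co}\{a_t\mid t\in\bar T\},\tag{CQ}$$

$$\bar u\notin\operatorname{cone}\{a_t\mid t\in D\}\quad\text{for every }D\subset\bar T\text{ with }|D|<n.\tag{NC}$$

Cánovas, Klatte, López and Parra [4] proved that ENC implies the pseudo-Lipschitz property of $S$ for convex programs. It is necessary for linear programs, but not for convex ones. Huy, Wong and Yao [12, Theorem 4.2] extended the sufficiency to prox-regular data and inner semicontinuous solution maps, as part of a coderivative approach to stability. This raises the question of whether the coderivative of $S$ yields a weaker sufficient condition.

There are reasons to expect that it does. The Mordukhovich criterion characterizes the pseudo-Lipschitz property of closed-graph mappings between Asplund spaces [15]. In finite dimensions, generalized derivatives give exact results for solution maps; see [8] and, recently, [11]. Cánovas, López, Mordukhovich and Parra [6, 7] showed that coderivatives also give the exact Lipschitz bound for *feasible* set maps of linear and convex systems, although their parameter space $\ell_\infty(T)$ is not Asplund.

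We show that solution maps behave differently.

- Let $T$ have no isolated points, let $n\ge2$, and let $\bar T\neq\emptyset$. Among smooth convex programs, ENC can be read from the coderivative of $S$ at $\bar z$, and every sufficient condition that can be so read implies ENC (Theorem 4.2).
- If $T$ has no isolated points, then for smooth convex programs the Mordukhovich criterion means exactly that $S$ is locally single-valued, Lipschitz in $c$ and $1/2$-Hölder in $b$ (Theorem 4.1). The exponent is sharp. For smooth nonconvex programs the criterion implies no modulus of continuity, even when $S$ is single-valued and continuous (Examples 4.5 and 4.6).
- The criterion characterizes the pseudo-Lipschitz property for all smooth convex programs over $T$ if and only if the isolated points of $T$ are dense. The same is true for smooth programs with inner semicontinuous solution maps (Corollary 5.2).

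Smooth programs (1.1) satisfy the standing assumptions (A1)–(A5) of [12], so the negative results apply within that framework.

It is known that specially constructed sets in non-Asplund spaces can have too few normals [9]. Here the phenomenon occurs already for projections onto planar convex sets, and the dividing line is not the Asplund property of $C(T)$. The closest precursor of Theorem 4.2 that we know is due to Klatte and Kummer [14]. They showed that strong Lipschitz stability of finite programs is not determined by derivatives of the data up to a fixed order. In their setting the coderivative of the solution map still decides the pseudo-Lipschitz property, while in ours it does not. Our statements concern the limiting coderivative as defined in [12, 15]. They do not concern the other tools available in general Banach spaces [13], which were applied to (1.1) in [2].

Section 2 collects the definitions and the results that we cite. Section 3 gives pointbased estimates and a formula for the coderivative of $S$. Section 4 contains the main theorems and examples. Section 5 treats index sets with dense isolated points, and linear programs.

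## 2. Basic definitions and preliminaries

We write $|\cdot|$ for the Euclidean norm and $d$ for the metric of $T$, with $d(t,\emptyset):=1$. The space $C(T)$ has the maximum norm, and

$$\|(c,b)\|:=\max\{|c|,\|b\|\},\qquad \|(p,x)\|:=\|p\|+|x|.$$

The dual of $C(T)$ is the space of finite signed Borel measures, and $\delta_t$ is the Dirac measure at $t$. Bounded sequences of measures have weak* convergent subsequences. We write $g(x)$ for the function $t\mapsto g_t(x)$, and set $\operatorname{cone}\emptyset=\{0\}$.

A functional $z^*$ is an *$\varepsilon$-normal* to a set $\Omega$ at $z\in\Omega$ if

$$\langle z^*,z'-z\rangle\le\varepsilon\|z'-z\|+o(\|z'-z\|)\quad\text{as }z'\to z\text{ in }\Omega.\tag{2.1}$$

For $\varepsilon=0$ it is a *Fréchet normal*. The *limiting normal cone* $N(\bar z;\Omega)$ consists of the weak* limits of sequences of $\varepsilon_k$-normals at points $z_k\in\Omega$, where $z_k\to\bar z$ and $0\le\varepsilon_k\to0$.

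Let $F$ be a multifunction from a Banach space $Q$ into $X$, and let $\bar z=(\bar p,\bar x)\in\operatorname{gph}F$. Its *coderivative* and the norm of the coderivative are

$$D^*F(\bar z)(x^*):=\{p^*\mid(p^*,-x^*)\in N(\bar z;\operatorname{gph}F)\},$$

$$\|D^*F(\bar z)\|:=\sup\{\|p^*\|\mid p^*\in D^*F(\bar z)(x^*),\ |x^*|\le1\}.$$

The map $F$ is *partially sequentially normally compact* (PSNC) at $\bar z$ if $\|p_k^*\|\to0$ whenever $(p_k^*,x_k^*)$ are $\varepsilon_k$-normals to $\operatorname{gph}F$ at points $z_k\to\bar z$, with $\varepsilon_k\to0$, $x_k^*\to0$ and $p_k^*\to0$ weak*. The *Mordukhovich criterion* is

$$D^*F(\bar z)(0)=\{0\}\quad\text{and}\quad F\text{ is PSNC at }\bar z.\tag{M}$$

The map $F$ is *pseudo-Lipschitz* at $\bar z$ if, for some $\ell$, one has $\operatorname{dist}(x,F(p'))\le\ell\|p-p'\|$ for all $p,p'$ near $\bar p$ and all $x\in F(p)$ near $\bar x$. The infimum of such $\ell$ is $\operatorname{lip}F(\bar z)$. The map is *inner semicontinuous* at $\bar z$ if $\operatorname{dist}(\bar x,F(p))\to0$ as $p\to\bar p$.

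**Proposition 2.1** ([15, Theorems 1.44 and 4.10, Proposition 1.68]). *If $F$ is pseudo-Lipschitz at $\bar z$, then (M) holds. The converse is true if $Q$ is Asplund and $\operatorname{gph}F$ is closed near $\bar z$. If in addition $Q$ is finite dimensional, with any norm, then $\operatorname{lip}F(\bar z)=\|D^*F(\bar z)\|$.*

**Proposition 2.2** ([4, Theorem 10], [12, Corollary 5.4]). *If a smooth convex program satisfies ENC, then $S$ is pseudo-Lipschitz at $\bar z$.*

From now on (M) refers to $F=S$, and $N:=N(\bar z;\operatorname{gph}S)$.

For a smooth program and $z=(c,b,x)$ with $x\in G(b)$, let $\Lambda(z)$ be the set of *multipliers*, that is, of measures $\lambda\ge0$ supported in $T(b,x)$ such that

$$\nabla f(x)+c+\int\nabla g_t(x)\,d\lambda=0.\tag{2.2}$$

Let $\mathcal K$ be the set of such $z$ with $\Lambda(z)\neq\emptyset$. For smooth convex programs, $\mathcal K\subset\operatorname{gph}S$. Convex hulls of compact subsets of $X$ are compact. Hence, by Carathéodory's theorem, the support of any multiplier contains a finite set that supports a multiplier and has linearly independent gradients.

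**Lemma 2.3.** *Let the program be smooth.*

(a) *If (CQ) fails, then $D^*S(\bar z)(0)\neq\{0\}$.*

(b) *If (CQ) holds, there is $\xi\in X$ with the following property. For every $(b,x)$ near $(\bar b,\bar x)$ with $x\in G(b)$, and all sufficiently small $\tau>0$, one has $g_t(x+\tau\xi)<b_t$ for all $t$. Moreover, $\operatorname{gph}S\subset\mathcal K$ near $\bar z$.*

(c) *If (CQ) holds, $z_k\to\bar z$ and $\lambda_k\in\Lambda(z_k)$, then $\{\lambda_k\}$ is bounded and its weak\* cluster points belong to $\Lambda(\bar z)$.*

*Proof.* (a) Choose a probability measure $\mu$ on $\bar T$ with $\int a_t\,d\mu=0$. For $x\in G(b)$,

$$-\langle\mu,b-\bar b\rangle\le-\langle\mu,g(x)-g(\bar x)\rangle=o(|x-\bar x|).$$

Thus $(0,-\mu,0)\in N$.

(b), (c) Separation gives $\xi$ with $\langle a_t,\xi\rangle\le-2$ on $\bar T$. Every neighborhood of $\bar T$ contains $T(b,x)$ for $(b,x)$ near $(\bar b,\bar x)$. For such $(b,x)$ we therefore have $\langle\nabla g_t(x),\xi\rangle\le-1$ on $T(b,x)$. Strict feasibility of $x+\tau\xi$ follows by compactness of $T$. The inequality also shows that (CQ) persists, so the Karush–Kuhn–Tucker theorem gives $\operatorname{gph}S\subset\mathcal K$ near $\bar z$. Finally, (2.2) yields $\|\lambda\|\le\langle\nabla f(x)+c,\xi\rangle$, and we may pass to the limit in (2.2). □

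## 3. Coderivative of the solution map

In this section the program is smooth. Let $T_*$ be the complement of the closure of the set of isolated points of $T$. Thus $T_*=T$ if $T$ has no isolated points, and $T_*=\emptyset$ exactly when the isolated points are dense. For a measure $\lambda$ and $v\in X$ put

$$H(\lambda):=\nabla^2f(\bar x)+\int\nabla^2g_t(\bar x)\,d\lambda,\qquad K_v:=\{t\in\bar T\mid\langle a_t,v\rangle\ge0\},$$

$$\Lambda_v:=\{\lambda\in\Lambda(\bar z)\mid\langle a_t,v\rangle=0\text{ for all }t\in\operatorname{supp}\lambda\},$$

and define

$$\mathcal E:=\Big\{\Big(v,\,-\mu,\,H(\lambda)v+\int a_t\,d\mu\Big)\ \Big|\ v\in X,\ \lambda\in\Lambda_v,\ \mu\ge0,\ \operatorname{supp}\mu\subset K_v\Big\}.$$

By Carathéodory's theorem,

$$\text{(NC) holds}\iff\Lambda_v=\emptyset\text{ for all }v\ne0.\tag{3.1}$$

We use the following assumptions.

(B1) Condition (CQ) holds, and $\operatorname{gph}S$ coincides with $\mathcal K$ near $\bar z$.

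(B2) $\bar T\subset T_*$.

(B3) For each $v$, the vector $H(\lambda)v$ is the same for all $\lambda\in\Lambda_v$.

For convex programs, (B1) reduces to (CQ). Assumption (B3) holds if the constraints are affine or the multiplier is unique.

**Theorem 3.1.** *Let the program be smooth and satisfy (B1).*

(a) *If (B2) holds, then $S$ is PSNC at $\bar z$ and $N\subset\mathcal E$.*

(b) *If (B3) holds, then $\mathcal E\subset N$.*

*In particular, $N=\mathcal E$ under (B1)–(B3).*

The decisive point is the sign of $\mu$, which comes from (3.5) below. Its proof is related to the classical reason why the maximum norm is nowhere Fréchet differentiable when $T$ has no isolated points.

**Lemma 3.2.** *Assume (B1). There is a constant $C$ with the following property. Let $z=(c,b,x)\in\mathcal K$ be near $\bar z$, let $\lambda\in\Lambda(z)$, and let $(v,\nu,x^*)$ be an $\varepsilon$-normal to $\mathcal K$ at $z$. Then*

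$$|\langle\nu,\phi\rangle|\le\varepsilon\|\phi\|\quad\text{if }\phi\in C(T)\text{ vanishes near }T(b,x),\tag{3.2}$$

$$\langle\nabla g_t(x),v\rangle\ge-C\varepsilon\ \text{ for }t\in T(b,x),\qquad|\langle\nabla f(x)+c,v\rangle|\le C\varepsilon,\tag{3.3}$$

$$\Big|x^*+\int\nabla g_t(x)\,d\nu-\Big(\nabla^2f(x)+\int\nabla^2g_t(x)\,d\lambda\Big)v\Big|\le C\varepsilon.\tag{3.4}$$

*If $T(b,x)$ contains no isolated point of $T$, then the positive part of $\nu$ satisfies*

$$\|\nu^+\|\le\varepsilon.\tag{3.5}$$

*Proof.* Put $s=b-g(x)\ge0$. We apply (2.1) along curves in $\mathcal K$, with $\tau\downarrow0$. The curves $(c,b\pm\tau\phi,x)$ give (3.2). The curves

$$(c-\tau\nabla g_t(x),b,x)\quad\text{and}\quad(c\pm\tau(\nabla f(x)+c),b,x)$$

have the multipliers $\lambda+\tau\delta_t$ and $(1\pm\tau)\lambda$, and give (3.3). For a unit vector $h$ put $x_\tau=x+\tau h$. The curve

$$\Big(-\nabla f(x_\tau)-\int\nabla g_t(x_\tau)\,d\lambda,\ \ s+g(x_\tau),\ \ x_\tau\Big)$$

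has the multiplier $\lambda$. Since $h$ is arbitrary, it gives (3.4). The constants are uniform by Lemma 2.3(c).

To prove (3.5), take a finitely supported multiplier $\sum_{i=1}^m\lambda_i\delta_{t_i}$ at $z$. Fix $\phi\in C(T)$ with $0\le\phi\le1$, and let $0<\tau<1$. Every neighborhood of $t_i$ is infinite, and $|\nu|$ is a finite measure. Hence we can choose points $t_i'$ with

$$s_{t_i'}\le\tau^2,\qquad|\nabla g_{t_i'}(x)-\nabla g_{t_i}(x)|\le\tau^2,\qquad|\nu|(\{t_1',\dots,t_m'\})<\tau.$$

By regularity of $|\nu|$, there is a continuous $\chi:T\to[0,1]$ that equals $1$ at these points and satisfies $\int\chi\,d|\nu|\le\tau$. Set

$$s'=(s-\tau^2)^++\tau(1-\chi)\phi,\qquad c'=-\nabla f(x)-\sum_i\lambda_i\nabla g_{t_i'}(x).$$

The function $s'$ is nonnegative and vanishes at each $t_i'$. Thus $z'=(c',g(x)+s',x)\in\mathcal K$.

We have $-\tau^2\le s'-s\le\tau$ and $|c'-c|=O(\tau^2)$. For small $\tau$ it follows that

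$$\|z'-z\|\le\tau,\qquad\langle(v,\nu,x^*),z'-z\rangle=\tau\langle\nu,\phi\rangle+O(\tau^2).$$

By (2.1), $\langle\nu,\phi\rangle\le\varepsilon$. Taking the supremum over $\phi$ proves (3.5). □

**Lemma 3.3.** *Assume (B1). Let $v\in X$, let $K\subset K_v$ be closed, and let $\lambda\in\Lambda_v$ be supported in $K$. Suppose that $H(\lambda')v=H(\lambda)v$ for every $\lambda'\in\Lambda(\bar z)$ supported in $K$. Then*

$$\Big(v,-\mu,H(\lambda)v+\int a_t\,d\mu\Big)\in N$$

*for every $\mu\ge0$ supported in $K$.*

*Proof.* The continuous function

$$\rho_t:=d(t,K)+\sqrt{\max\{0,-\langle a_t,v\rangle\}}$$

vanishes exactly on $K$. Fix a small $\eta>0$, and put $b^\eta=\bar b+\eta\rho$ and $z^\eta=(\bar c,b^\eta,\bar x)$. This point belongs to $\mathcal K$, hence to $\operatorname{gph}S$. Its active set is $K$, and it satisfies (CQ).

Let $z=(c,b,x)\to z^\eta$ in $\mathcal K$. Put $\gamma=\|z-z^\eta\|$ and choose $\lambda_z\in\Lambda(z)$. By Lemma 2.3(c) applied at $z^\eta$, the measures $\lambda_z$ stay bounded and $H(\lambda_z)v\to H(\lambda)v$. Uniformly in $t\in T(b,x)$,

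$$\eta\rho_t\le b_t^\eta-g_t(\bar x)=(b_t^\eta-b_t)+(g_t(x)-g_t(\bar x))=O(\gamma).$$

Hence $\langle a_t,v\rangle\ge-\rho_t^2\ge-O(\gamma^2)$ on $\operatorname{supp}\lambda_z$. Also $\langle\bar u,v\rangle=0$, because $\lambda\in\Lambda_v$. Multiplying (2.2) by $v$ and expanding at $\bar x$ gives

$$\langle v,c-\bar c\rangle+\langle H(\lambda)v,x-\bar x\rangle=-\int\langle a_t,v\rangle\,d\lambda_z+o(\gamma)\le o(\gamma).$$

On $K$ we have $b-b^\eta\ge g(x)-g(\bar x)$, and therefore

$$-\langle\mu,b-b^\eta\rangle+\Big\langle\int a_t\,d\mu,\ x-\bar x\Big\rangle\le o(\gamma).$$

Adding the two inequalities shows that the triple in the statement is a Fréchet normal at $z^\eta$. Now let $\eta\downarrow0$. □

*Proof of Theorem 3.1.* (a) Let $(v_k,\nu_k,x_k^*)$ be $\varepsilon_k$-normals at $z_k=(c_k,b_k,x_k)\to\bar z$, with $\varepsilon_k\to0$, converging weak* to $(v,\nu,x^*)$. Since $T_*$ is open, (3.5) applies for large $k$. Thus $\|\nu_k^+\|\to0$ and $\mu:=-\nu\ge0$. If $\nu=0$, then

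$$\|\nu_k\|=2\|\nu_k^+\|-\langle\nu_k,1\rangle\to0.$$

This proves the PSNC property.

Along a subsequence, multipliers $\lambda_k\in\Lambda(z_k)$ converge weak* to some $\lambda\in\Lambda(\bar z)$. By (3.3), $\langle\bar u,v\rangle=0$, and every cluster point of indices $t_k\in T(b_k,x_k)$ lies in $K_v$. Hence every neighborhood of $K_v$ eventually contains $T(b_k,x_k)$. It follows that $\lambda$ is supported in $K_v$, and by (3.2) so is $\mu$. Since $\int\langle a_t,v\rangle\,d\lambda=\langle\bar u,v\rangle=0$, we get $\lambda\in\Lambda_v$. Passing to the limit in (3.4) gives $x^*=H(\lambda)v+\int a_t\,d\mu$.

(b) If $\Lambda_v\neq\emptyset$, then $\langle\bar u,v\rangle=0$, so every multiplier supported in $K_v$ belongs to $\Lambda_v$. Apply Lemma 3.3 with $K=K_v$. □

## 4. Coderivative tests for the pseudo-Lipschitz property

We first identify what (M) says about convex programs. The answer involves the strong second-order condition

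$$\langle H(\lambda)v,v\rangle>0\quad\text{for all }v\neq0\text{ and }\lambda\in\Lambda_v.\tag{SOC}$$

**Theorem 4.1.** *For a smooth convex program, consider the following statements.*

(a) *Criterion (M) holds.*

(b) *Conditions (CQ) and (SOC) hold.*

(c) *The map $S$ is single-valued near $\bar p$, and there is $L$ such that, for $(c,b)$ and $(c',b')$ near $\bar p$,*

$$|S(c,b)-S(c',b')|\le L\big(|c-c'|+\|b-b'\|^{1/2}\big).$$

*Then (a)$\Rightarrow$(b)$\Leftrightarrow$(c). Under (B2), all three are equivalent.*

Estimates like (c) under second-order conditions are classical; see [10] and [1, Section 5.1]. The new point is the equivalence with (M). The next theorem is our main result.

**Theorem 4.2.** *Consider a smooth convex program with $n\ge2$ and $\emptyset\ne\bar T\subset T_*$.*

(a) *Suppose that ENC holds. Let $\widetilde S$ be the solution map of any smooth convex program over $T$ with $\bar z\in\operatorname{gph}\widetilde S$ and $D^*\widetilde S(\bar z)=D^*S(\bar z)$. Then that program satisfies ENC, and $\widetilde S$ is pseudo-Lipschitz at $\bar z$.*

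(b) *Suppose that ENC fails and $S$ is pseudo-Lipschitz at $\bar z$. Then there is a nonnegative $\theta\in C(T)$, of arbitrarily small norm, with the following property. The solution map $\widetilde S$ of the smooth convex program with objective $f$ and constraint functions*

$$\tilde g_t(x)=g_t(x)+\theta_t|x-\bar x|^4\tag{4.1}$$

*satisfies $\bar z\in\operatorname{gph}\widetilde S$ and $D^*\widetilde S(\bar z)=D^*S(\bar z)$. It is PSNC at $\bar z$, but it is not pseudo-Lipschitz there.*

To see the consequence, take any sufficient condition for the pseudo-Lipschitz property that depends only on $D^*S(\bar z)$ and the PSNC property. If a program as in the theorem satisfied it without satisfying ENC, the program (4.1) would satisfy it too, which is impossible. Hence every such condition implies ENC. By part (a), ENC is itself such a condition.

The proofs use two lemmas. The first makes two prescribed points optimal for nearby right-hand sides. Related constructions appear in [4, 5].

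**Lemma 4.3.** *Let the program be smooth, let $(c,b,x)\in\mathcal K$, and let the closed set $K\subset T(b,x)$ support a multiplier. Given $x'\in X$ and a measure $\lambda'\ge0$ supported in $K$, put*

$$c'=-\nabla f(x')-\int\nabla g_t(x')\,d\lambda',\qquad e=g(x')-g(x),\qquad\gamma=\max_{t\in K}|e_t|,$$

*with $\gamma=0$ if $K=\emptyset$. Then there are $b^1,b^2\in C(T)$ such that*

$$(c,b^1,x)\in\mathcal K,\qquad(c',b^2,x')\in\mathcal K,\qquad\|b^1-b^2\|\le\gamma,\qquad\|b^i-b\|\le\|e\|.$$

*Proof.* Take $b^1=b+(e-\gamma)^+$ and $b^2=b+\max\{e,-\gamma\}$. Then $b^1\ge g(x)$ and $b^2\ge g(x')$, with equality on $K$ in both cases. The difference $b^2-b^1$ is the truncation of $e$ to $[-\gamma,\gamma]$. □

*Proof of Theorem 4.1.* If (SOC) fails for a pair $(v,\lambda)$, then positive semidefiniteness and continuity of the Hessians give

$$\nabla^2f(\bar x)v=0,\qquad\nabla^2g_t(\bar x)v=0\quad\text{for }t\in\operatorname{supp}\lambda.\tag{4.2}$$

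(a)$\Rightarrow$(b). Lemma 2.3(a) gives (CQ), hence (B1). If (SOC) fails, then (4.2) allows us to apply Lemma 3.3 with $K=\operatorname{supp}\lambda$ and $\mu=0$. This gives $(v,0,0)\in N$, contradicting (M).

(b)$\Rightarrow$(a) under (B2). By Theorem 3.1(a), $S$ is PSNC. Moreover, if $(v,-\mu,0)\in N$, then $\mu\ge0$ is supported in $K_v$, and

$$H(\lambda)v+\int a_t\,d\mu=0$$

for some $\lambda\in\Lambda_v$. Multiplying by $v$ gives $\langle H(\lambda)v,v\rangle\le0$, so $v=0$. Then $\mu=0$ by (CQ).

(b)$\Rightarrow$(c). We claim that, for some $L$ and all $(c,b,x),(c',b',x')\in\mathcal K$ near $\bar z$,

$$|x-x'|\le L\big(|c-c'|+\|b-b'\|^{1/2}\big).\tag{4.3}$$

Otherwise there are $z_k,z_k'\to\bar z$ in $\mathcal K$ with

$$r_k:=|x_k'-x_k|>0,\qquad|c_k-c_k'|=o(r_k),\qquad\|b_k-b_k'\|=o(r_k^2).$$

We may assume that $(x_k'-x_k)/r_k\to v$ and that corresponding multipliers $\lambda_k,\lambda_k'$ converge weak* to $\lambda,\lambda'\in\Lambda(\bar z)$. Put $s_k=b_k-g(x_k)$ and $s_k'=b_k'-g(x_k')$. Uniformly on $\operatorname{supp}\lambda_k$,

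$$g(x_k')-g(x_k)=-s_k'+o(r_k^2).\tag{4.4}$$

Expanding the Lagrangian at its stationary point $x_k$, we obtain

$$f(x_k')-f(x_k)+\langle c_k,x_k'-x_k\rangle=\langle\lambda_k,s_k'\rangle+\tfrac12r_k^2\langle H(\lambda)v,v\rangle+o(r_k^2).$$

Adding the same identity with $z_k$ and $z_k'$ interchanged gives

$$\langle\lambda_k,s_k'\rangle+\langle\lambda_k',s_k\rangle+\tfrac12r_k^2\langle H(\lambda)v,v\rangle+\tfrac12r_k^2\langle H(\lambda')v,v\rangle=o(r_k^2).$$

All four terms are nonnegative. Thus $\langle H(\lambda)v,v\rangle=0$ and $\langle\lambda_k,s_k'\rangle=o(r_k^2)$. By (4.4), $\int|g(x_k')-g(x_k)|\,d\lambda_k=o(r_k^2)$. Dividing by $r_k$ and passing to the limit yields $\int|\langle a_t,v\rangle|\,d\lambda=0$. Hence $\lambda\in\Lambda_v$, which contradicts (SOC) and proves (4.3).

By (4.3), $\bar x$ is isolated in the convex set $S(\bar p)$, so $S(\bar p)=\{\bar x\}$. Let $p_k=(c_k,b_k)\to\bar p$, and let $B$ be the closed unit ball about $\bar x$. For each small $\tau>0$, the point $\bar x+\tau\xi$ of Lemma 2.3(b) eventually lies in $G(b_k)\cap B$. Consequently the perturbed objectives have minimizers $x_k$ on $G(b_k)\cap B$, and every cluster point of $\{x_k\}$ belongs to $S(\bar p)$. Thus $x_k\to\bar x$, and convexity gives $x_k\in S(p_k)$ for large $k$. By (4.3), $x_k$ is isolated in the convex set $S(p_k)$, so it is its only element. This proves (c).

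(c)$\Rightarrow$(b). The set $S(\bar c,\bar b-\tau)$ is nonempty for small $\tau>0$. This is the Slater condition, which implies (CQ). If (SOC) fails, apply Lemma 4.3 at $\bar z$ with $K=\operatorname{supp}\lambda$, $x'=\bar x+\tau v$ and $\lambda'=\lambda$. By (4.2), $|c'-\bar c|=o(\tau)$ and $\gamma=o(\tau^2)$. This contradicts (c). □

The second lemma turns a jump in rank into a failure of Lipschitz continuity. For finite programs, Robinson's example [17] shows that such a failure can occur under strong second-order conditions, and a constant rank assumption excludes it [16].

**Lemma 4.4.** *Let the program be smooth and convex. Let $D\subset\bar T$ be a finite set such that the vectors $a_t$, $t\in D$, are linearly independent and $\bar u\in\operatorname{cone}\{a_t\mid t\in D\}$. Put $E(x)=\operatorname{span}\{\nabla g_t(x)\mid t\in D\}$. Suppose that $x_k\to\bar x$, $t_k\to t_0\in\bar T$, and*

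$$a_{t_0}\in E(\bar x),\qquad\nabla g_{t_k}(x_k)\notin E(x_k)\quad\text{for all }k.$$

*Then $S$ is not pseudo-Lipschitz at $\bar z$.*

*Proof.* Suppose that it is. By Proposition 2.1 and Theorem 4.1, $S$ is single-valued and continuous near $\bar p$. It is therefore Lipschitz near $\bar p$, with some constant $L$.

Let $\lambda\in\Lambda(\bar z)$ be supported in $D$. Put $D_k=D\cup\{t_k\}$, $\bar s=\bar b-g(\bar x)$, and

$$\lambda_k=\lambda+\frac1k\sum_{t\in D_k}\delta_t,\qquad b_k=g(x_k)+(\bar s-\bar s_{t_k})^+,\qquad c_k=-\nabla f(x_k)-\int\nabla g_t(x_k)\,d\lambda_k.$$

Then $(c_k,b_k,x_k)\to\bar z$ in $\mathcal K$, and $D_k\subset T(b_k,x_k)$.

Fix a large $k$, and let

$$H_k=\nabla^2f(x_k)+\int\nabla^2g_t(x_k)\,d\lambda_k,\qquad E_k'=E(x_k)+\mathbb R\nabla g_{t_k}(x_k).$$

Since $\dim E(x_k)^\perp=\dim(X/E_k')+1$, there is a unit vector $h\in E(x_k)^\perp$ with $H_kh\in E_k'$. Choose a signed measure $\sigma$ on $D_k$ with

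$$H_kh+\int\nabla g_t(x_k)\,d\sigma=0.$$

Apply Lemma 4.3 at $(c_k,b_k,x_k)$ with $K=D_k$, $x'=x_k+\tau h$ and $\lambda'=\lambda_k+\tau\sigma$. This measure is nonnegative for small $\tau>0$. We obtain

$$|c'-c_k|=o(\tau),\qquad\gamma=\tau|\langle\nabla g_{t_k}(x_k),h\rangle|+o(\tau).$$

The Lipschitz estimate gives $\tau\le L\max\{|c'-c_k|,\gamma\}$. Letting $\tau\downarrow0$, we find

$$1\le L\operatorname{dist}\big(\nabla g_{t_k}(x_k),E(x_k)\big).$$

By linear independence, the orthogonal projection onto $E(x)$ is continuous at $\bar x$. The right-hand side therefore tends to $0$ as $k\to\infty$, a contradiction. □

*Proof of Theorem 4.2.* (a) By (3.1), Theorem 3.1(a) and (CQ),

$$D^*S(\bar z)(0)=\{0\},\qquad\text{and}\qquad v=0\ \text{ for all }(v,\nu,x^*)\in N.\tag{4.5}$$

We show that (4.5) implies ENC for every smooth convex program. Lemma 2.3(a) gives (CQ). Suppose that (NC) fails. Choose $D\subset\bar T$ with $|D|<n$ that supports a multiplier $\lambda$ and has linearly independent gradients. Choose $v\ne0$ orthogonal to these gradients. Since $\lambda$ is the only multiplier supported in $D$, Lemma 3.3 gives $(v,0,H(\lambda)v)\in N$, contrary to (4.5).

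Property (4.5) depends only on the coderivative, so it passes to $\widetilde S$. The second program therefore satisfies ENC, and Proposition 2.2 applies.

(b) Condition (CQ) holds by Proposition 2.1 and Lemma 2.3(a).

*Step 1: (B3) holds.* Suppose that $\lambda,\lambda'\in\Lambda_v$ and $w:=Mv\neq0$, where $M=H(\lambda)-H(\lambda')$. Let $K=\operatorname{supp}\lambda\cup\operatorname{supp}\lambda'$. Choose a subset of $K$ that supports a multiplier and has independent gradients. Extend it to a set $D\subset K$ whose gradients form a basis of $\operatorname{span}\{a_t\mid t\in K\}$. In the notation of Lemma 4.4, $v\perp E(\bar x)$.

Put $x_k=\bar x+w/k$. Since $\int a_t\,d(\lambda-\lambda')=0$,

$$k\int\nabla g_t(x_k)\,d(\lambda-\lambda')\to Mw.$$

Now $\langle Mw,v\rangle=|w|^2>0$, so $Mw\notin E(\bar x)$. For large $k$ there is therefore $t_k\in K$ with $\nabla g_{t_k}(x_k)\notin E(x_k)$. A subsequence of $\{t_k\}$ converges in $K$, and Lemma 4.4 gives a contradiction.

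*Step 2: the coderivatives agree.* For every nonnegative $\theta\in C(T)$, the functions $\tilde g_t$ and $g_t$ have the same values, gradients and Hessians at $\bar x$. The two programs thus have the same multipliers at $\bar z$, so $\bar z\in\operatorname{gph}\widetilde S$. Both satisfy (B1)–(B3), and they have the same set $\mathcal E$. By Theorem 3.1, $D^*\widetilde S(\bar z)=D^*S(\bar z)$ and $\widetilde S$ is PSNC.

*Step 3: choice of $\theta$.* Since (NC) fails, there is a set $D$ as in Lemma 4.4 with $|D|<n$. We may take $D\neq\emptyset$. Indeed, if $\bar u=0$, any single active index will do, because $n\ge2$ and active gradients are nonzero by (CQ).

Choose $t_0\in D$. This point is not isolated, so there are $t_k\notin D$ with $t_k\to t_0$. Choose a unit vector $w\notin E(\bar x)$ and put $x_k=\bar x+w/k$. Since $S$ is pseudo-Lipschitz, Lemma 4.4 shows that $\nabla g_{t_k}(x_k)\in E(x_k)$ for all large $k$.

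Take $\theta_t=\eta\,d(t,D)$ with any $\eta>0$. The constraints indexed by $D$ are unchanged, and for large $k$,

$$\nabla\tilde g_{t_k}(x_k)=\nabla g_{t_k}(x_k)+4\theta_{t_k}k^{-3}w\notin E(x_k).$$

By Lemma 4.4, $\widetilde S$ is not pseudo-Lipschitz at $\bar z$. □

The following examples work over every index set with $T_*\ne\emptyset$, for instance $T=[0,1]$. We write $e_i$ for the coordinate vectors. The first example shows that the exponent in Theorem 4.1 is sharp, even when one of the two parameters is fixed at $\bar p$.

**Example 4.5.** Let $n=2$, $t_0\in T_*$ and $r_t=d(t,t_0)$. Take

$$f(x)=\tfrac12|x|^2,\qquad g_t(x)=r_tx_1+x_2,\qquad\bar c=-e_2,\qquad\bar b_t=r_t^2,\qquad\bar x=0.$$

Then $\bar T=\{t_0\}$ and $\Lambda(\bar z)=\{\delta_{t_0}\}$. By Theorem 3.1, $S$ is PSNC and

$$N=\{(\alpha e_1,\,-\beta\delta_{t_0},\,\alpha e_1+\beta e_2)\mid\alpha\in\mathbb R,\ \beta\ge0\}.\tag{4.6}$$

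So (M) holds. For $t'\neq t_0$ put

$$r=r_{t'},\qquad b_t'=\max\{r_t^2-2r^2,\,-rr_t\}.$$

The point $(-r,0)$ solves the program with parameter $(\bar c,b')$, with multiplier $\delta_{t'}$. Since $\|b'-\bar b\|=2r^2$,

$$|S(\bar c,b')-\bar x|=2^{-1/2}\|b'-\bar b\|^{1/2}.$$

Letting $t'\to t_0$ excludes every Hölder exponent greater than $1/2$.

If $g_t$ is replaced by $g_t(x)=x_2$, the normal cone is still (4.6). The solution map, however, becomes the Lipschitz map $(c,b)\mapsto(-c_1,\min\{-c_2,\min_tb_t\})$.

The second example shows that, without convexity, replacing (NC) by (M) in [12, Theorem 4.2] leaves no quantitative conclusion.

**Example 4.6.** Let $\omega:(0,\infty)\to(0,\infty)$ be nondecreasing, with $\omega(0+)=0$. We construct a program in $\mathbb R^3$ with linear constraints and a $C^\infty$ objective. It satisfies (CQ) and (M), and $S$ is single-valued and continuous near $\bar p$, but

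$$\limsup_{p\to\bar p}\frac{|S(p)-\bar x|}{\omega(\|p-\bar p\|)}=\infty.\tag{4.7}$$

Choose $\gamma_k\downarrow0$ with $\omega(\gamma_k)\le k^{-2}$. Let $\psi_j\ge0$ be even $C^\infty$ functions that vanish exactly on $[-1/j,1/j]$ and whose derivatives of orders $0,\dots,j$ are bounded by $2^{-j}\gamma_j$. Define $\vartheta$ by $\vartheta(0)=\vartheta'(0)=0$ and $\vartheta''=\sum_j\psi_j$. Then $\vartheta$ is $C^\infty$, even and strictly convex, and

$$\vartheta''(0)=0,\qquad0<\vartheta'(1/k)\le\gamma_k.$$

Choose distinct $t_1,t_2\in T_*$ and a continuous $\chi:T\to[0,1]$ that equals $1$ near $t_1$ and $0$ near $t_2$. Let $\zeta\in C^\infty(\mathbb R)$ satisfy $|\zeta|\le1/2$ and $\zeta(y)=y$ near $0$. Take

$$f(x)=x_1+x_2+\zeta(x_3)(x_1-x_2)+\vartheta(x_3),\qquad g_t(x)=-\chi_tx_1-(1-\chi_t)x_2,$$

with $\bar c=0$, $\bar b_t=d(t,\{t_1,t_2\})$ and $\bar x=0$. Put

$$\beta_1=\max\{-b_t\mid\chi_t=1\},\qquad\beta_2=\max\{-b_t\mid\chi_t=0\}.$$

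These numbers depend continuously on $b$ and vanish at $\bar b$. The function $\bar b$ is bounded away from zero where $0<\chi<1$. Hence, for $b$ near $\bar b$,

$$G(b)=\{x\mid x_1\ge\beta_1,\ x_2\ge\beta_2\}.$$

For small $c$ the objective is strictly increasing in $x_1$ and $x_2$. The solutions are thus the points with $x_1=\beta_1$ and $x_2=\beta_2$ whose third coordinate minimizes

$$\vartheta(y)+c_3y+(\beta_1-\beta_2)\zeta(y).$$

For $|y|\ge r>0$ we have $\vartheta(y)\ge|y|\vartheta(r)/r$, while $|\zeta(y)|/|y|$ is bounded. So for $p$ near $\bar p$ these minimizers exist, and they tend to $0$ as $p\to\bar p$. Stationarity gives

$$S(p)=\big(\beta_1,\ \beta_2,\ (\vartheta')^{-1}(\beta_2-\beta_1-c_3)\big).\tag{4.8}$$

At a point of $\mathcal K$ near $\bar z$, equation (2.2) forces positive multiplier mass on both $\{\chi=1\}$ and $\{\chi=0\}$. It therefore leads to (4.8) again. The active gradients at $\bar z$ are $-e_1$ and $-e_2$, so (B1) and (B2) hold.

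The only multiplier at $\bar z$ is $\delta_{t_1}+\delta_{t_2}$. By Theorem 3.1, $S$ is PSNC, and $N$ consists of the triples

$$\big(\alpha e_3,\ -\mu_1\delta_{t_1}-\mu_2\delta_{t_2},\ (\alpha-\mu_1,\,-\alpha-\mu_2,\,0)\big),\qquad\alpha\in\mathbb R,\ \mu_1,\mu_2\ge0.$$

The last component vanishes only if $\alpha=\mu_1=\mu_2=0$. Thus (M) holds. Finally, $p_k=(-\vartheta'(1/k)e_3,\bar b)$ satisfies $|S(p_k)|=1/k$ and $\omega(\|p_k-\bar p\|)\le k^{-2}$, which proves (4.7).

## 5. Special cases

We now turn to the index sets not covered by these examples. The first result does not require differentiability.

**Theorem 5.1.** *Let the isolated points of $T$ be dense, and let $f$ and $(t,x)\mapsto g_t(x)$ be continuous. Suppose that $S$ is inner semicontinuous at $\bar z$, and that either the program is smooth or $\operatorname{gph}S$ is closed near $\bar z$. Then $S$ is pseudo-Lipschitz at $\bar z$ if and only if (M) holds. In that case $S$ is single-valued near $\bar p$.*

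*Proof.* By Proposition 2.1, only the sufficiency of (M) and the single-valuedness need proof. Assume (M).

*Step 1: a bound on normals.* There is $\kappa$ such that

$$\|p^*\|\le\kappa|x^*|\tag{5.1}$$

for all Fréchet normals $(p^*,x^*)$ to $\operatorname{gph}S$ at points near $\bar z$. Otherwise there would be such normals, at points tending to $\bar z$, with $\|p_k^*\|=1$ and $x_k^*\to0$. A subsequence of $\{p_k^*\}$ would converge weak* to an element of $D^*S(\bar z)(0)=\{0\}$, contradicting PSNC.

*Step 2: localization.* Adding the two optimality inequalities gives

$$\langle c-c',x-x'\rangle\le0\qquad\text{for }x\in S(c,b),\ x'\in S(c',b).\tag{5.2}$$

Given $r>0$, choose $\rho>0$ such that $\operatorname{dist}(\bar x,S(p))<r$ whenever $\|p-\bar p\|\le2\rho$. Let $\|(c,b)-\bar p\|\le\rho$, $x\in S(c,b)$ and $|w|=1$. Choose $x'\in S(c-\rho w,b)$ with $|x'-\bar x|<r$. By (5.2),

$$\langle w,x-\bar x\rangle\le\langle w,x'-\bar x\rangle<r.$$

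Since $w$ is arbitrary, $|x-\bar x|\le r$.

We can therefore choose an open ball $V$ about $\bar p$ and a closed ball $B$ about $\bar x$, both arbitrarily small, such that (5.1) holds on $V\times B$ and $\emptyset\neq S(p)\subset B$ for $p\in V$.

We may also assume that $\operatorname{gph}S$ is closed relative to $V\times B$. In the smooth case this follows from Lemma 2.3, since (M) implies (CQ). Indeed, let $(p_k,x_k)\in\operatorname{gph}S$ converge to $(p,x)\in V\times B$, and take $y\in S(p)$. For small $\tau>0$, the point $y+\tau\xi$ is eventually feasible for $p_k$. Comparing objective values and letting $k\to\infty$ and then $\tau\downarrow0$ gives $x\in S(p)$.

*Step 3: reduction to finitely many constraints.* Fix $p_0,p_1\in V$, and write $p_\alpha=(c^\alpha,b^\alpha)=(1-\alpha)p_0+\alpha p_1$ for $0\le\alpha\le1$. Let $\eta>0$ be small. By density and uniform continuity, there is a finite set $J$ of isolated points such that each $t\in T$ has some $t'\in J$ with

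$$g_t(x)-b_t^\alpha\le g_{t'}(x)-b_{t'}^\alpha+\eta/2\qquad\text{for all }x\in B,\ \alpha\in[0,1].$$

The indicator function $1_{T\setminus J}$ is continuous. Put $q_\alpha=p_\alpha+(0,\eta1_{T\setminus J})$, and let $U$ be the open $\eta/4$-neighborhood of the segment $\{q_\alpha\}$. For small $\eta$ we have $U\subset V$.

If $(c,b)\in U$, $x\in B$ and $t\notin J$, then $g_t(x)-b_t\le g_{t'}(x)-b_{t'}$. So on $B$ the constraints outside $J$ are redundant. It follows that $S=S_J\circ\pi$ on $U$, where $\pi(c,b)=(c,b|_J)$ and $S_J$ is the solution map over $B$ with only the constraints indexed by $J$.

Give $\mathbb R^J$ the maximum norm. Then $\pi$ maps the unit ball onto the unit ball, so $\pi$ is open and $\pi^*$ is an isometry. Thus $S_J$ has closed graph over $\pi U$. Every Fréchet normal $(q^*,x^*)$ to this graph pulls back to a Fréchet normal $(\pi^*q^*,x^*)$ to $\operatorname{gph}S$. By (5.1) and the finite-dimensional part of Proposition 2.1, $\operatorname{lip}S_J\le\kappa$ at every graph point over $\pi U$.

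Fix $x_0\in S(q_0)$ and put $\ell=(\kappa+1)\|p_1-p_0\|$. Consider the set of $\alpha\in[0,1]$ for which some $x\in S(q_\alpha)$ satisfies $|x-x_0|\le\ell\alpha$. This set is closed and contains $0$. The bound on $\operatorname{lip}S_J$ prevents its maximum from being less than $1$. Letting $\eta\downarrow0$ and using Step 2, we obtain points

$$x_0\in S(p_0),\quad x_1\in S(p_1)\quad\text{with}\quad|x_1-x_0|\le(\kappa+1)\|p_1-p_0\|.\tag{5.3}$$

*Step 4: single-valuedness.* Let $(c,b)\in V$, let $x,x'\in S(c,b)$, and put $w=x-x'$. Apply (5.3) to $p_0=(c-\tau w,b)$ and $p_1=(c+\tau w,b)$ with small $\tau>0$. By (5.2),

$$|w|^2\le\langle w,x_0-x_1\rangle\le2\tau(\kappa+1)|w|^2.$$

Hence $w=0$. So $S$ is single-valued on $V$, and it is Lipschitz there by (5.3). □

**Corollary 5.2.** *For a nonempty compact metric space $T$, the following are equivalent.*

(a) *The isolated points of $T$ are dense.*

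(b) *Criterion (M) characterizes the pseudo-Lipschitz property for every smooth program over $T$, at every point where $S$ is inner semicontinuous.*

(c) *Criterion (M) characterizes the pseudo-Lipschitz property for every smooth convex program over $T$, at every point of $\operatorname{gph}S$.*

*Proof.* Theorem 5.1 gives (a)$\Rightarrow$(b). For smooth convex programs, (M) implies inner semicontinuity by Theorem 4.1, so (b)$\Rightarrow$(c). Example 4.5 gives (c)$\Rightarrow$(a). □

For compact metric $T$, the space $C(T)$ is Asplund exactly when $T$ is countable. Condition (a) is strictly weaker: it holds for the Cantor set together with the midpoints of its gaps.

We finish with linear programs, for which $f=0$ and $g_t(x)=\langle a_t,x\rangle$. Here (M) is a correct test over every index set. When $T_*\neq\emptyset$, however, the coderivative norm gives no upper bound on the Lipschitz modulus.

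**Proposition 5.3.** (a) *For linear programs, (M) is equivalent to ENC and to the pseudo-Lipschitz property of $S$ at $\bar z$.*

(b) *For a smooth convex program satisfying ENC and (B2),*

$$\|D^*S(\bar z)\|=\frac1{\operatorname{dist}(0,\operatorname{co}\{a_t\mid t\in\bar T\})}.$$

(c) *If $T_*\ne\emptyset$, then for each $\eta>0$ there is a linear program in $\mathbb R^2$ that satisfies ENC and has $\|D^*S(\bar z)\|=1$ and $\operatorname{lip}S(\bar z)\ge1/\eta$.*

*Proof.* (a) Since $H(\lambda)=0$, condition (SOC) is equivalent to (NC) by (3.1). Combine Theorem 4.1 with Propositions 2.1 and 2.2.

(b) By (3.1), assumption (B3) holds, and Theorem 3.1 gives

$$N=\Big\{\Big(0,-\mu,\int a_t\,d\mu\Big)\ \Big|\ \mu\ge0,\ \operatorname{supp}\mu\subset\bar T\Big\}.$$

The formula follows by normalizing $\mu$ to a probability measure.

(c) Take $\chi$ and $\bar b$ as in Example 4.6, and put

$$g_t(x)=\eta(2\chi_t-1)x_1+x_2,\qquad\bar c=-e_2,\qquad\bar x=0.$$

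The active gradients are $(\pm\eta,1)$. Thus ENC holds, $S(\bar p)=\{0\}$, and $\|D^*S(\bar z)\|=1$ by (b). By translation, $\tau e_1\in S(\bar c,\bar b+g(\tau e_1))$ for $\tau>0$, while $\|g(\tau e_1)\|=\eta\tau$. Hence $\operatorname{lip}S(\bar z)\ge1/\eta$. □
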